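\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\title{On the optimal length of robust batch codes\\ with one query per request}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $(r,r,d)$-robust batch code stores $k$ symbols so that, after any $d$ erasures, any $r$ of them can be recovered from $r$ codeword symbols. With $s=k-r$, Ramakrishnan and Wootters proved that the length is at least $\min\{k(d+1),\,k+(s+1)d+s^2/2\}$. We replace this bound by sharp ones in three regimes.

First, we determine the optimal length up to a factor $1+o(1)$ when $d$ grows faster than $s\log(2s)$. For fixed $s\ge1$ and $d/k\to x\in(0,1/s]$, it is asymptotic to $k(1+x)^{s+1}$. Second, for $d=\Omega(k)$ and large $k$, we find exactly the values of $r$ for which repetition is optimal. For $d\to\infty$ with $d=o(k)$, the transition is at $s\sim\sqrt{dk}$. Third, for fixed $s,d\ge1$ and large $k$, the optimal length is exactly $k+(s+1)d+s^2$. The lower bounds hold for arbitrary codes over any finite alphabet, and the constructions are linear over large fields.
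\end{abstract}

\section{Introduction}
A user of an erasure code often needs only part of the stored message, and would like to read no more symbols than were asked for. Ramakrishnan and Wootters~\cite{RW} formalized this in the notion of an \emph{$(r,r,d)$-robust batch code}. Such a code maps $k$ symbols to $n$ symbols, and it answers any $r$ requests with $r$ queries even when an adversary has erased $d$ positions. Write $s=k-r$ for the number of symbols that are not requested.

Storing $d+1$ copies of the message always works. When $s=0$, an MDS code of length $k+d$ works too. The main theorem of~\cite{RW}, written in terms of $s$, says that every linear code satisfies
\begin{equation}\label{eq:RW}
n\ge\min\{k(d+1),\ k+(s+1)d+s^2/2\}.
\end{equation}
This proves that repetition is optimal over a long range of $r$. However, repetition and MDS codes are the only constructions shown there to meet~\eqref{eq:RW}, which leaves the following question.

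\begin{question}\label{q}
Where exactly does repetition stop being optimal, and how short can a code be beyond that point?
\end{question}

We give sharp answers, over large fields, in three regimes.
\begin{itemize}
\item \emph{Many erasures.} We find the asymptotically optimal length when $d/(s\log 2s)\to\infty$. For fixed $s$ and $d/k\to x\le1/s$, each unrequested symbol multiplies the length by $1+x$, whereas~\eqref{eq:RW} charges only an additive $d$.
\item \emph{The threshold.} Repetition is optimal whenever $s\ge\frac{k-1}{2t}+\frac{(t-1)(d+1)}{2}$ for some integer $t\ge1$. For $d=\Omega(k)$ and large $k$, this condition is also necessary.
\item \emph{Long messages.} For fixed $s,d\ge1$ and large $k$, replacing $s^2/2$ by $s^2$ in~\eqref{eq:RW} gives the exact optimum.
\end{itemize}

\textbf{Outline.} Section~\ref{sec:defs} gives the definitions, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the three theorems and compares them with~\eqref{eq:RW}. Section~\ref{sec:proof} proves them.

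\section{Robust batch codes}\label{sec:defs}
We write $[n]=\{1,\dots,n\}$, and $x|_I$ for the restriction of a vector $x$ to $I$. Throughout, $1\le r\le k$, $\Sigma$ is a finite alphabet with at least two letters, and
\[ s=k-r,\qquad \Delta=d+1. \]

\begin{definition}
A map $\cC:\Sigma^k\to\Sigma^n$ is an $(r,m,d)$-robust batch code if, for all $I\subseteq[k]$ with $|I|=r$ and all $E\subseteq[n]$ with $|E|\le d$, there is a set $J\subseteq[n]\setminus E$ with $|J|\le m$ such that $x|_I$ is a function of $\cC(x)|_J$.
\end{definition}

This is the notion of~\cite{RW} without the assumption of linearity. We consider only $m=r$. Let $n^*=n^*(k,r,d)$ be the least length of an $(r,r,d)$-robust batch code over any alphabet. Lemma~\ref{lem:char} shows that linear codes attain $n^*$ over every sufficiently large finite field. We say that \emph{repetition is optimal} if $n^*=k\Delta$.

Hypergraphs may have repeated edges and empty edges, and $|L|$ is the number of edges of $L$. A hypergraph is \emph{linear} if any two vertices lie in at most one common edge. We write $L-u$ for the result of deleting the vertex $u$ and all edges containing it. The \emph{transversal number} $\tau(L)$ is the least number of vertices meeting every edge.

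\section{Related Work}\label{sec:related}
\paragraph{Codes with locality}
Batch codes~\cite{IKOS}, locally recoverable codes~\cite{GHSY} and codes with cooperative locality~\cite{RMV} allow more queries than requests, so their constructions do not settle Question~\ref{q}. We know of no earlier paper on robust batch codes that improves~\eqref{eq:RW}. Our starting point is the observation of~\cite{RW} that a queried symbol can depend only on requested symbols. We combine it with the Hall-type condition familiar from generator matrices with prescribed zeros~\cite{DSY}.

\paragraph{Cover-free families}
The row supports of a linear $(r,r,d)$-robust batch code form a generalized cover-free family~\cite{KS,EFF,SW}: each has $d+1$ points outside the union of any $s$ others. The proof of~\eqref{eq:RW} parallels Bassalygo's bound for such families~\cite{DR}. Fractional covering bounds for them are due to Engel~\cite{Engel} and to Hajiabolhassan and Moazami~\cite{HM}. These already imply the lower bound of Theorem~\ref{thm:many} when the second term in~\eqref{eq:B} is the minimum. The other case, which governs codes of high rate, has no analogue for cover-free families.

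\paragraph{The Erd\H{o}s--Frankl--F\"uredi conjecture}
For $d=0$, the threshold question for cover-free families was posed in~\cite{EFF}. After progress by Shangguan and Ge~\cite{SG} and others, it was settled asymptotically by Huang and Liu~\cite{HL} and in its strong form by Hu and Zhang~\cite{HZ}. Our Lemma~\ref{lem:local} treats every $d$. We claim nothing new for its case $d=0$, and no priority for Lemma~\ref{lem:weights}, the tool that handles that case.

\paragraph{Designs}
Building cover-free families from linear hypergraphs goes back to Kautz and Singleton~\cite{KS}. The edge count in Lemma~\ref{lem:pack} corresponds to Roman's bound for the Zarankiewicz problem~\cite{Roman}. Attaining that bound with edges of two consecutive sizes is a known approach; see Chen, Horsley and Mammoliti~\cite{CHM}. We also need control of every degree, which we derive from Keevash's theorem~\cite{Keevash}.

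\section{Where repetition ends, and what replaces it}\label{sec:main}
For integers $1\le w\le r$ let $F(w)=\binom kw/\binom rw$, and extend $F$ linearly between consecutive integers. Put
\begin{equation}\label{eq:B}
w^*=\min\left\{\frac{r(d+1)}{r+d},\ \left\lfloor\frac{k+1}{s+1}\right\rfloor\right\},
\qquad B=r(d+1)\frac{F(w^*)}{w^*}.
\end{equation}

\begin{theorem}\label{thm:many}
For all parameters, $n^*\ge B$. For every $\eps>0$ there is a constant $C$ such that $n^*\le(1+\eps)B$ whenever $s\ge1$ and $d\ge C\min\{k,\ s\log(2s)\}$.
\end{theorem}

\begin{theorem}\label{thm:threshold}
Let $\displaystyle\sigma=\min_{t=1,2,\dots}\left\{\frac{k-1}{2t}+\frac{(t-1)(d+1)}2\right\}$.
\begin{enumerate}
\item[(a)] For all parameters and every integer $t\ge1$,
\[ n^*\ge(d+1)\min\{k,\ 1+2ts-t(t-1)(d+1)\}. \]
In particular, repetition is optimal if $s\ge\sigma$.
\item[(b)] If $\eps>0$, $k\ge k_0(\eps)$ and $d\ge\eps k$, then repetition is optimal if and only if $s\ge\sigma$.
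\item[(c)] If $0<\eps<1$, $k\ge k_0(\eps)$, $1\le d\le\eps^2k/4$ and $s\le(1-\eps)\sqrt{dk}$, then repetition is not optimal.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:long}
If $s,d\ge1$ and $k\ge k_0(s,d)$, then $n^*=k+(s+1)d+s^2$.
\end{theorem}

We now compare these results with~\eqref{eq:RW} in the regimes considered in~\cite{RW}. Taking $t=\lceil\sqrt{k/\Delta}\rceil$ shows that $\sigma\le\sqrt{(d+1)k}$. So when $d\to\infty$ and $d=o(k)$, the transition is at $s\sim\sqrt{dk}$, whereas~\eqref{eq:RW} needs $s$ to be about $\sqrt{2dk}$. For $k=100$, the largest $r$ at which each bound proves that repetition is optimal is as follows.
\begin{center}
\begin{tabular}{l|cccccc}
$d$ & 2 & 4 & 10 & 50 & 100 & 200\\\hline
Bound~\eqref{eq:RW} & 82 & 75 & 64 & 38 & 27 & 17\\
Theorem~\ref{thm:threshold} & 84 & 80 & 72 & 50 & 50 & 50
\end{tabular}
\end{center}

Next let $d=r$. Here~\eqref{eq:RW} shows that repetition is optimal up to $r\approx0.414k$. The exact condition, for every $k$, is $r\le(k+1)/2$. Sufficiency is the case $t=1$ of Theorem~\ref{thm:threshold}(a), and necessity is shown at the end of Section~\ref{sec:beat}.

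Finally, suppose a constant fraction of the codeword is erased. Fix $s\ge1$, and let $k\to\infty$ with $d/k\to x\in(0,\infty)$. Then $w^*/k\to p=\min\{\frac{x}{1+x},\frac1{s+1}\}$. At integers, $F(w)=\prod_{j=1}^s\frac{r+j}{r+j-w}$, so $F(w^*)\to(1-p)^{-s}$. Theorem~\ref{thm:many} gives
\[
\frac{n^*}{k}\longrightarrow
\begin{cases}(1+x)^{s+1}&\text{if }x\le1/s,\\ x(s+1)^{s+1}/s^s&\text{if }x\ge1/s,\end{cases}
\]
while~\eqref{eq:RW} gives only $1+(s+1)x$. In terms of the rate $R=k/n$ and the erasure fraction $\delta=d/n$, the optimal asymptotic trade-off is therefore
\[ \delta=R^{s/(s+1)}-R\qquad\text{for }\left(\tfrac{s}{s+1}\right)^{s+1}\le R<1. \]
This is the analogue of the Singleton bound $\delta=1-R$. Lowering the rate to a smaller positive constant does not increase $\delta$.

\section{Proofs of Theorems~\ref{thm:many}--\ref{thm:long}}\label{sec:proof}
\subsection{From codes to hypergraphs}
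Call a hypergraph on $[k]$ \emph{admissible} if, for every $r$-set $I$ and every nonempty $A\subseteq I$, at least $|A|+d$ edges are contained in $I$ and meet $A$.

\begin{lemma}\label{lem:char}
The least number of edges of an admissible hypergraph is $n^*$. Linear codes of this length exist over every sufficiently large finite field.
\end{lemma}
\begin{proof}
Given a code, associate with each codeword position the set of message coordinates on which it depends. Suppose that $J$ recovers $I$. The decoder maps the at most $|\Sigma|^r$ values of $\cC(x)|_J$ onto $\Sigma^r$, so it is a bijection. Hence $\cC(x)|_J$ is a function of $x|_I$, and all edges indexed by $J$ lie inside $I$. (This is the argument of~\cite{RW}.)

Suppose that fewer than $|A|+d$ edges inside $I$ meet $A$. Erase $d$ of them, or all of them if there are fewer. Then fewer than $|A|$ queried symbols depend on $x|_A$. With the other message coordinates fixed, they cannot determine $x|_A$. So the hypergraph is admissible.

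Conversely, take the vertex--edge incidence matrix of an admissible hypergraph and replace its ones by distinct indeterminates. For each $I$ and $E$, Hall's theorem matches $I$ to $r$ unerased edges inside $I$. These columns vanish outside $I$, and their minor on the rows $I$ is a nonzero polynomial. Over a large field, some assignment makes all these minors nonzero. The resulting generator matrix defines the code.
\end{proof}

The cases $|A|=1$ and $A=I$ give two properties of an admissible hypergraph. For every set $S$ of at most $s$ vertices:
\begin{itemize}
\item[(P1)] each vertex outside $S$ lies in at least $\Delta$ edges that avoid $S$;
\item[(P2)] at least $r+d$ nonempty edges avoid $S$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:many}}
Put $w_0=r\Delta/(r+d)\in[1,r]$. For integers $1\le j<r$ we have $F(j+1)/F(j)=1+s/(r-j)$, so $F$ is nondecreasing and convex. The function $F(w)/w$ is monotone on $[j,j+1]$, and it is nonincreasing there exactly when $j+1\le(k+1)/(s+1)$. Hence
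\begin{equation}\label{eq:min}
B=r\Delta\min_{1\le w\le w_0}F(w)/w .
\end{equation}

\emph{Lower bound.} An edge $e$ with $1\le|e|\le r$ lies inside a uniformly random $r$-set with probability $1/F(|e|)$. Summing over these edges, (P2) and (P1) give
\[ Q:=\sum_e\frac1{F(|e|)}\ge r+d,\qquad Q\bar w:=\sum_e\frac{|e|}{F(|e|)}\ge r\Delta . \]
Jensen's inequality with weights $1/(QF(|e|))$ gives $n\ge QF(\bar w)$. If $\bar w\le w_0$, this is at least $r\Delta F(\bar w)/\bar w$. Otherwise it is at least $(r+d)F(w_0)=r\Delta F(w_0)/w_0$. In both cases $n\ge B$ by~\eqref{eq:min}.

\emph{Upper bound.} Let $\eps\le1$; it is enough to obtain length $(1+O(\eps))B$. Write $w=w^*$, and let $(\lambda_j)$ be the distribution on $\{\lfloor w\rfloor,\lceil w\rceil\}$ with mean $w$. Sample $n=\lceil(1+\eps)B\rceil$ edges independently. For each, choose the size $j$ with probability $\lambda_jF(j)/F(w)$, and then choose a uniform $j$-subset of $[k]$.

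An edge lies inside a given $r$-set $I$ with probability $1/F(w)$, and conditionally on this its size has law $(\lambda_j)$. Let $g(a)$ be the conditional probability that it meets a given $a$-subset $A$ of $I$. Then $g$ is concave, and
\[ g(0)=0,\quad g(1)=w/r,\quad g(r)=1,\quad g(a)\ge1-\exp(-aw/(2r)), \]
where the last bound uses $\lfloor w\rfloor\ge w/2$. The number $X_{I,A}$ of edges inside $I$ that meet $A$ is binomial, with mean
\[ \mu(a)=ng(a)/F(w)\ge(1+\eps)(r\Delta/w)\,g(a). \]
Since $w\le w_0$, the inequality $\mu(a)\ge(1+\eps)(a+d)$ holds at $a=1$ and at $a=r$. By concavity it holds in between.

Let $a_0=\min\{r,\lceil(2r/w)\ln(4/\eps)\rceil\}$. Then $g(a_0)\ge1-\eps/4$, so $\mu(a_0)\ge(1+\eps/2)(r+d)$. It therefore suffices to have $X_{I,A}\ge\mu(|A|)/(1+\eps/2)$ whenever $1\le|A|\le a_0$, because any larger $A$ contains an $a_0$-set. For $a\le a_0$, concavity gives $\mu(a)\ge a\mu(a_0)/a_0=\Omega_\eps(a\Delta)$. By the Chernoff bound, the total failure probability is at most $\binom ks\sum_{a\ge1}k^a\exp(-\Omega_\eps(a\Delta))$. This is less than one if
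\begin{equation}\label{eq:union}
d\ge C_\eps\log\left(2k\tbinom ks\right)
\end{equation}
for a suitable $C_\eps$. Rounding $n$ up is harmless, since $B\ge r+d$.

For large $C$, condition~\eqref{eq:union} holds if $d\ge Ck$. It also holds if $d\ge Cs\log(2s)$ and $k\le2d^3$. In the remaining case, split the message into blocks of sizes $k_i\in[d^3,2d^3]$, and encode each block as above with $r_i=k_i-s$. We have $s\le d$, and $w_0\le\Delta$ for each block. So by~\eqref{eq:min}, the value of $B$ for block $i$ is at most
\[ (r_i+d)\left(1+\frac s{r_i-d}\right)^{\Delta}=(1+O(1/d))k_i . \]
A request contains a set $I_i$ of at least $r_i$ symbols of block $i$. The unerased columns supported in $I_i$ span $\F^{I_i}$, since the same holds for each $r_i$-subset of $I_i$. Thus $|I_i|$ queries to the block suffice. The total length is $(1+O(\eps))k$, and $B\ge(r+d)F(1)\ge k$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}(a)}
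We share the cost of each edge equally among its vertices, and show that every vertex pays at least $\Delta$. Call a hypergraph $L$ \emph{$s$-robust} if every set of at most $s$ vertices misses at least $\Delta$ of its edges. Define
\[ W(L)=\sum_{e\in L}\frac1{|e|+1}. \]

\begin{lemma}\label{lem:local}
If $L$ is $s$-robust and has $N\le2ts-t(t-1)\Delta$ vertices for some integer $t\ge1$, then $W(L)\ge\Delta$.
\end{lemma}

To deduce part (a), take an admissible hypergraph with $n$ edges and a set $U$ of $\min\{k,1+2ts-t(t-1)\Delta\}$ vertices. (If this number is not positive, there is nothing to prove.) For $v\in U$, let $L_v$ be the hypergraph on $U\setminus\{v\}$ with one edge $(e\cap U)\setminus\{v\}$ for each $e\ni v$. It is $s$-robust by (P1). Hence $n\ge\sum_{v\in U}W(L_v)\ge\Delta|U|$.

The proof of Lemma~\ref{lem:local} deletes vertices until one of two estimates applies. The first is for hypergraphs with few edges, and it rests on the following weighting.

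\begin{lemma}\label{lem:weights}
If $L$ has no empty edge, there are weights $y_e\ge0$ with $\sum_{e\ni v}y_e^2\le1$ for every vertex $v$ and $\sum_ey_e\ge\tau(L)$.
\end{lemma}
\begin{proof}
Let $\Phi=\Phi(L)$ be the maximum of $\sum_ey_e$ under these constraints, attained at $y$. Suppose $\ell=|L|\ge1$, so that $\Phi\ge1$. By induction it suffices to find a vertex $u$ with $\Phi(L-u)\le\Phi-1$.

The Karush--Kuhn--Tucker conditions give multipliers $\mu_v\ge0$, supported on tight constraints, with $\sum_{v\in e}\mu_v=1/y_e$ for every $e$. These are $\ell$ linear equations, so by Carath\'eodory's theorem for cones we may assume that at most $\ell$ multipliers are nonzero. Also $\sum_v\mu_v=\sum_v\mu_v\sum_{e\ni v}y_e^2=\Phi$.

Put $\beta(u,v)=\sum_{e\ni v,\,e\not\ni u}y_e^2$. For any feasible weights $y'$ on $L-u$, Cauchy--Schwarz gives
\[ \sum_{e\not\ni u}y'_e=\sum_v\mu_v\sum_{e\ni v,\,e\not\ni u}y_ey'_e\le\sum_v\mu_v\sqrt{\beta(u,v)}. \]
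Draw $u$ and $v$ independently from the distribution $\mu/\Phi$. Then $\Pr[u\in e]=1/(y_e\Phi)$, so $\E\beta=1-\ell/\Phi^2$. Moreover $\beta(u,u)=0$ and $\Pr[u=v]\ge1/\ell$. By Cauchy--Schwarz again,
\[ \E\,\Phi(L-u)\le\Phi\sqrt{(1-1/\ell)(1-\ell/\Phi^2)}=\sqrt{\Phi^2+1-\ell-\Phi^2/\ell}\le\Phi-1.\qedhere \]
\end{proof}

\begin{lemma}\label{lem:few}
Let $L$ be $s$-robust on $N$ vertices, with $s\ge1$, $W(L)<\Delta$ and $|L|<2s+\Delta$. Put $\rho=s+\Delta$. Then for every integer $t\ge1$,
\[ W(L)\ge\frac{\rho^2}{N+\rho}\qquad\text{and}\qquad W(L)\ge\frac{2t\rho-N}{t(t+1)}. \]
\end{lemma}
\begin{proof}
There are $a<\Delta$ empty edges. Take a minimum transversal of the nonempty edges; its size $\tau$ exceeds $s$. Assign each nonempty edge to a transversal vertex that it contains, and let $c_1\ge\dots\ge c_\tau\ge1$ be the class sizes. Robustness gives $\sum_{i>s}c_i\ge\Delta-a$. If $c_s\ge2$, then $|L|\ge2s+\Delta$. So $c_i=1$ for all $i\ge s$, and $\tau+a\ge\rho$.

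Apply Lemma~\ref{lem:weights} to the nonempty edges, give the empty edges weight one, and scale down. This yields $y_e\in[0,1]$ with $\sum_ey_e=\rho$ and $\sum_e|e|y_e^2\le N$. The first bound follows from $\rho^2\le W(L)\sum_e(|e|+1)y_e^2$.

The second follows by summing over the edges the inequality
\[ by^2+\frac{t(t+1)}{b+1}\ge2ty\qquad(b=0,1,2,\dots,\quad 0\le y\le1). \]
For $b\ge t$ this follows from the AM--GM inequality. For $b<t$ the difference of the two sides decreases in $y$, and at $y=1$ it equals $(t-b)(t-b-1)/(b+1)\ge0$.
\end{proof}

The second estimate is used when $s$ is small compared with $\Delta$.

\begin{lemma}\label{lem:avg}
If $L$ is $s$-robust on $N\ge2s$ vertices, then $(N+1)W(L)\ge(2s+1)\Delta$.
\end{lemma}
\begin{proof}
Let $\pi_e$ be the probability that a random $s$-set misses $e$, so that $\sum_e\pi_e\ge\Delta$. Add one new point to $e$ to form $e^+$, and order the $N+1$ points at random. The event that the first point is in $e^+$ and the next $s$ are not has probability $\pi_e(|e|+1)/(N+1)$. Condition on the set of the first $2s+1$ points. If it contains $b$ points of $e^+$, the event has probability at most $b2^{1-b}/(2s+1)\le1/(2s+1)$. Thus $(2s+1)\pi_e\le(N+1)/(|e|+1)$, and we sum over $e$.
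\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The quantity $2ts-t(t-1)\Delta$ is largest at $t=\max\{1,\lceil s/\Delta\rceil\}$. Take this $t$, and add isolated vertices so that $N=2ts-t(t-1)\Delta\ge2s$. If $t=1$, Lemma~\ref{lem:avg} finishes the proof. So let $t\ge2$. Then $s>\Delta$, and
\[ \theta:=N\Delta-s(s+\Delta)=(s-(t-1)\Delta)(t\Delta-s)\in[0,\Delta^2/4]. \]
Suppose that $W(L)<\Delta$. Since $\sum_uW(L-u)=(N+1)W(L)-|L|$, some vertex $u$ satisfies
\[ N\,W(L-u)\le(N+1)W(L)-|L|. \]
Delete such vertices repeatedly to obtain $L=L_0,L_1,\dots$. The hypergraph $L_j$ has $N_j=N-j$ vertices and is $s_j$-robust, where $s_j=s-j$. Stop at the first $j$ with $s_j=\lceil\Delta/2\rceil$ or $|L_j|<2s_j+\Delta$. Put $W_j=W(L_j)<\Delta$ and $\rho_j=s_j+\Delta$. Since $|L_i|\ge2s_i+\Delta$ for $i<j$, we have
\begin{align}
(N_j+1)W_j&<(N_j+1)\Delta-j(2s-j+1)\label{eq:a}\\
&=s_j\rho_j+\theta+\Delta-j.\label{eq:b}
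\end{align}

\emph{Case 1: $s_j=\lceil\Delta/2\rceil$.} Here $j\ge1$, so~\eqref{eq:b} is at most
\[ (2s_j+1)\Delta+(s_j-\Delta/2)^2-j<(2s_j+1)\Delta. \]
As $N_j\ge2s_j$, this contradicts Lemma~\ref{lem:avg}.

\emph{Case 2: $|L_j|<2s_j+\Delta$ and $j\le\Delta$.} The second bound of Lemma~\ref{lem:few} reads $t(t+1)(\Delta-W_j)\le(2t-1)j$. Together with~\eqref{eq:a}, this forces $j\ge1$ and
\[ t(t+1)(2s-j+1)-(2t-1)(N-j+1)<0. \]
But the left side equals $t(t+1)\Delta+2t(t-2)(t\Delta-s)-(j-1)(t^2-t+1)$, which is positive.

\emph{Case 3: $|L_j|<2s_j+\Delta$ and $j>\Delta$.} Now $2s-j\ge s\ge\rho_j$, so $N_j\Delta=s_j\rho_j+\theta+j(2s-j)\ge\rho_j^2$. The first bound of Lemma~\ref{lem:few} gives
\[ N_jW_j\ge\frac{\rho_j^2}{1+\rho_j/N_j}\ge\frac{\rho_j^3}{\rho_j+\Delta}=s_j\rho_j+\frac{\rho_j\Delta^2}{\rho_j+\Delta}\ge s_j\rho_j+\frac{\Delta^2}2, \]
which contradicts~\eqref{eq:b}.
\end{proof}

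\subsection{Proof of Theorem~\ref{thm:threshold}(b) and (c)}\label{sec:beat}
\begin{lemma}\label{lem:linear}
A linear hypergraph on $[k]$ with minimum degree at least $s+\Delta$ is admissible if every vertex has a singleton edge, or if every edge has size at most $\Delta/2$.
\end{lemma}
\begin{proof}
By linearity, each vertex of an $r$-set $I$ lies in at least $\Delta$ edges inside $I$. Under the first hypothesis, count these edges at one vertex of $A$, together with a singleton at each other vertex of $A$. Under the second, the case $|A|=1$ is immediate. If $2\le|A|\le\Delta$, two vertices of $A$ already give $2\Delta-1\ge|A|+d$ edges. If $|A|>\Delta$, counting incidences gives at least $2|A|\ge|A|+d$ edges.
\end{proof}

A graph on $k$ vertices with edge density $p$ is \emph{$(c,h)$-typical} if every set $T$ of at most $h$ vertices has $(1\pm|T|c)p^{|T|}k$ common neighbors. We use two known theorems.
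\begin{itemize}
\item Keevash~\cite[Theorem 1.4]{Keevash}: for $w\ge3$ and $p_0>0$ there are $c>0$ and $h$ such that, for large $k$, every $(c,h)$-typical graph of density at least $p_0$ decomposes into copies of $K_w$, provided that $w-1$ divides every degree and $\binom w2$ divides the number of edges.
\item Hajnal and Szemer\'edi~\cite{HS}: the vertices of a graph of order $w\ell$ with maximum degree less than $\ell$ can be partitioned into $\ell$ independent sets of size $w$.
\end{itemize}

\begin{lemma}\label{lem:pack}
Fix $t\ge1$. If $k$ is large and the integer $\rho$ satisfies $(t-1)\rho\le k-1\le t\rho$, then there is a linear hypergraph on $[k]$ with minimum degree at least $\rho$, edges of size at most $t+1$, and at most $k\frac{2t\rho-k+1}{t(t+1)}+O_t(1)$ edges.
\end{lemma}
\begin{proof}
Put $a_t=t\rho-(k-1)$ and $a_{t+1}=\rho-a_t$. Then $(t-1)a_t+ta_{t+1}=k-1$. We place each vertex in $a_w$ edges of size $w$, for $w=t,t+1$, with total error $O(1)$. Adding $O(1)$ singletons then proves the lemma. For $t=1$, take all pairs and $a_1$ singletons at each vertex. So let $t\ge2$.

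\begin{claim}\label{cl:trim}
For $w\ge2$ and $p_0>0$ there are $c>0$ and $h$ with the following property. A large $(c,h)$-typical graph $G$ of density at least $p_0$, in which all but $O(1)$ degrees are divisible by $w-1$, decomposes into copies of $K_w$ after $O(1)$ edges are deleted.
\end{claim}
\begin{proof}
We may assume $w\ge3$. Let $b_v\in[1,w-2]$ be the nonzero residues of the degrees modulo $w-1$, and let $b$ be their sum. Choose a bounded integer $z\ge b+w$ with $b+z(w-1)\equiv2|E(G)|\pmod{w(w-1)}$. Form a graph on the exceptional vertices and $z$ new vertices as follows. Join each exceptional $v$ to $b_v$ new vertices of its own. Then add edges among the new vertices until each has degree $w-1$. This is possible because the missing degrees lie in $\{w-2,w-1\}$ and have even sum.

Taking $h\ge w$, typicality lets us embed this graph in $G$ one vertex at a time, with the exceptional vertices fixed. Deleting its edges gives both divisibility conditions, and Keevash's theorem applies if $c$ is small and $h$ is large enough.
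\end{proof}

Choose $w\in\{t,t+1\}$ with $D:=(w-1)a_w\le(k-1)/2$. We construct a graph $G$ that is $D$-regular up to total error $O(1)$. We then decompose $G$ into cliques of size $w$, and its complement into cliques of the other size, losing $O(1)$ edges. Let $\eta>0$ be small in terms of $t$.

Suppose first that $D<\eta k$. If $a_w=0$, let $G$ be empty. Otherwise write out the list $1,\dots,k$ a total of $a_w$ times. Discard fewer than $w$ final entries, and cut the rest into segments whose lengths are multiples of $w$ in $[k/4,k]$. Starting from the empty graph, treat the segments in turn: partition the segment into independent $w$-sets by the Hajnal--Szemer\'edi theorem, and turn these sets into cliques. This is possible since degrees never exceed $D<k/(4w)$. The complement of the resulting graph $G$ has minimum degree at least $(1-\eta)k-1$, so Claim~\ref{cl:trim} applies to it with $p_0=1/2$.

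Now suppose that $D\ge\eta k$. Choose a uniformly random set of $\lfloor D/2\rfloor$ elements of $\{2,\dots,\lfloor(k-1)/2\rfloor\}$, and join two vertices of $\mathbb Z_k$ when their cyclic distance is in this set. If $D$ is odd, add a maximum matching of pairs at distance one. Let $T$ be a set of boundedly many vertices. All but $O(1)$ vertices have distinct eligible distances to the members of $T$, so $T$ has $(D/k)^{|T|}k+O(1)$ common neighbors in expectation. Exchanging one chosen distance changes this count by $O(1)$. By Azuma's inequality, a deviation of $k^{2/3}$ has probability $\exp(-\Omega(k^{1/3}))$. The same reasoning applies to the complement. So for any fixed $h$, some choice makes both graphs $(o(1),h)$-typical, and Claim~\ref{cl:trim} applies to both.
\end{proof}

For part (b), suppose that $s<\sigma$. Put $\rho=s+\Delta$ and $t=\lceil(k-1)/\rho\rceil\le1+1/\eps$. By integrality, $s<\sigma$ gives $2t\rho-k+1\le t(t+1)\Delta-1$. The hypergraph of Lemma~\ref{lem:pack} therefore has at most
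\[ k\Delta-\frac{k}{t(t+1)}+O_\eps(1)<k\Delta \]
edges. For large $k$ we have $t+1\le\Delta/2$, so it is admissible by Lemma~\ref{lem:linear}.

For part (c), choose a prime $q$ with $\sqrt{dk}\le q\le(1+\eps/2)\sqrt{dk}$, and identify $[k]$ with a subset of $\F_q^2$. Note that $s+d\le(1-\eps/2)\sqrt{dk}$. As edges, take all singletons and the intersections of $[k]$ with the lines in $s+d$ parallel classes. Lemma~\ref{lem:linear} applies, and there are at most $k+(s+d)q<k\Delta$ edges. \qed

Finally, let $d=r>(k+1)/2$, and take all pairs together with two singletons at each vertex. Every degree is $k+1=s+\Delta$, so Lemma~\ref{lem:linear} gives $n^*\le k(k+3)/2<k\Delta$, as claimed in Section~\ref{sec:main}.

\subsection{Proof of Theorem~\ref{thm:long}}
Put $D=s+d$, so that the claimed length is $r+d+s(D+1)$. Implied constants depend on $s$ and $d$.

\emph{Lower bound.} Suppose that an admissible hypergraph has $n<r+d+s(D+1)$ edges. By (P2),
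\begin{equation}\label{eq:cover}
\text{no set of at most $s$ vertices meets $s(D+1)$ edges.}
\end{equation}
Select vertices one at a time, as long as some vertex lies in more than $D$ edges not yet met. By~\eqref{eq:cover}, this stops after fewer than $s$ steps, and the set $Y$ of edges met has size $O(1)$. Split the edges through a vertex $v$ into its \emph{type} $Z_v\subseteq Y$ and the remaining set $P_v$. Then $|P_v|\le D$.

If $b$ vertices have two or more singleton edges, then admissibility applied to the other vertices gives $n\ge2b+(k-b-s)$. Thus $b=O(1)$. Among the remaining vertices, call one \emph{ordinary} if at least $\sqrt k$ of them have its type. There are $O(1)$ types, so $k-o(k)$ vertices are ordinary.

\begin{claim}\label{cl:kill}
Let $v$ be ordinary and $0\le j\le s$. A set of at most $j$ other vertices that meets every edge of $Z_v$ must miss more than $D-j$ edges of $P_v$.
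\end{claim}
\begin{proof}
Otherwise add up to $s-j$ further vertices other than $v$, each meeting a new edge of $P_v$. Either at most $D-s=d$ edges through $v$ remain, or only a singleton remains. Since $d\ge1$, both outcomes contradict (P1).
\end{proof}

Apply the claim with $j=1$ to a second vertex of the same type. It shows that $|P_v|=D$ for ordinary $v$, and that ordinary vertices of equal type have disjoint sets $P_v$. So each edge outside $Y$ contains $O(1)$ ordinary vertices. We can therefore greedily choose $s$ ordinary vertices, of any prescribed ordinary types, whose sets $P_v$ are pairwise disjoint. Let $Y'$ be the union of the ordinary types. If $|Y'|\ge s$, some such choice meets at least $sD+s$ edges, contrary to~\eqref{eq:cover}. Hence $|Y'|<s$.

For ordinary $v$, join $z\in Z_v$ to $e\in P_v$ if $z\cap e$ contains a vertex other than $v$. A matching that covers $Z_v$ would contradict Claim~\ref{cl:kill} with $j=|Z_v|$. By Hall's theorem, some $a$ members of $Z_v$, with $1\le a<s$, have at most $a-1$ neighbors. So at least $a(D-a+1)\ge D$ pairs $(z,e)$ with $z\in Y'$ satisfy $z\cap e=\{v\}$. Each such pair determines $v$, and thus
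\[ (k-o(k))D\le|Y'|\,n\le sk+O(1). \]
This is impossible for large $k$, because $D>s$.

\emph{Upper bound.} Let $\rho=D+1\ge3$ and $n=r+d+s\rho$, and write $\Gamma(\cdot)$ for neighborhoods. We use the following standard fact. There is $\eta>0$ such that, for every $g$ and all large $n$, some $\rho$-regular bipartite graph with $n$ vertices on each side has girth greater than $g$ and satisfies $|\Gamma(A)|\ge(1+\eta)|A|$ for every set $A$ of at most $n/2$ vertices on one side. Indeed, a random such graph has girth greater than $g$ with probability bounded away from zero~\cite{MWW}. With probability $1-o(1)$ its second eigenvalue is at most $2\sqrt{\rho-1}+o(1)$~\cite{BDH}, which implies the expansion~\cite{Tanner}.

Put $a_0=\lceil(n-r)/\eta\rceil$ and $g=2a_0+4$. Remove a set $U$ of $n-k=O(1)$ left vertices, no two of which have a common neighbor. Identify the other left vertices with $[k]$, and let each right vertex $y$ define the edge $\Gamma(y)\setminus U$. For disjoint $A,S\subseteq[k]$ with $A\ne\emptyset$ and $|S|=s$, we must show that $|\Gamma(A)\setminus\Gamma(S)|\ge|A|+d$.

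If $|A|\le a_0$, the graph between $A$ and $\Gamma(A)\setminus\Gamma(S)$ is a forest. Each vertex of $A$ has degree at least $\rho-s=d+1$ in it, since there are no $4$-cycles. So $|\Gamma(A)\setminus\Gamma(S)|\ge d|A|+1\ge|A|+d$.

If $a_0<|A|\le n/2$, expansion gives $|\Gamma(A)|\ge|A|+d+s\rho$, and $|\Gamma(S)|\le s\rho$.

If $|A|>n/2$, let $T$ be the set of right vertices outside $\Gamma(A\cup S)$. Regularity gives $|T|<n/2$. We have $|\Gamma(T)\setminus U|\ge|T|$. For $|T|>a_0$ this follows from expansion. For $|T|\le a_0$ it follows from the forest argument, since each right vertex keeps at least two neighbors. Now $\Gamma(T)\setminus U$ is a subset of $[k]\setminus(A\cup S)$, so $|T|\le r-|A|$. Therefore
\[ |\Gamma(A)\setminus\Gamma(S)|\ge n-|T|-s\rho\ge|A|+d . \]
The hypergraph is admissible, and Lemma~\ref{lem:char} completes the proof. \qed

\section{Conclusion}
Over large fields, we have found the optimal length of $(r,r,d)$-robust batch codes asymptotically when $d/(s\log2s)\to\infty$, and exactly when $s,d\ge1$ are fixed and $k$ is large. We have also located the end of the repetition range, exactly for $d=\Omega(k)$ and large $k$, and asymptotically for $d\to\infty$ with $d=o(k)$.

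Parts of Question~\ref{q} remain open. For fixed $d$, our bounds place the transition asymptotically between $s=\sqrt{dk}$ and $s=\sqrt{(d+1)k}$. Outside the three regimes, \eqref{eq:RW} can still be larger than our lower bounds. Our constructions use large fields and are mostly not explicit, and we do not address the case $m>r$ raised in~\cite{RW}.

\end{document}
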